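# Sharp Bounds on the Price of Leakage in a Poisson Model for Child Order Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

An execution algorithm that crosses the spread reveals its intention, and its resting limit orders then fill more slowly. Shen modelled this leakage and solved a linear-quadratic (LQR) relaxation of the placement problem. We determine how much better one can do in the unrelaxed problem. It has continuous time, Poisson arrivals, whole lots, hard completion, and a quadratic delay cost with a nondecreasing weight. Costs are measured from the passive touch.

The clipped LQR policy can lose an unbounded factor to a rule that crosses the spread only once. In turn, no policy beats the best such rule by more than a factor $R_*=2.0508\ldots$, under any leakage that only lowers fill rates. This constant is sharp.

For Shen's linear law, let $\kappa$ be the fraction of the fill rate that sniping the entire order would remove. We find the exact worst-case ratio of the optimal costs with and without leakage for all $0<\kappa\le1$, the whole range in which the linear rate cannot turn negative. With the rate truncated at zero, the ratio is $R_*$ for all $\kappa\ge6.63$.

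---

The main terms and symbols are collected here.

| term | meaning |
|---|---|
| COP | child order placement |
| Passive touch | the best bid, for a buy order |
| Snipe | one lot bought at the best offer |
| Sweep | sniping all outstanding lots at once |
| Miss | an opposite arrival that fails to fill our order because of leakage |
| Price of leakage | worst-case ratio of optimal costs with and without leakage |

| symbol | meaning |
|---|---|
| $q,\ T,\ \gamma(t)$ | order size, horizon, delay weight |
| $A_t,\ \lambda$ | Poisson count of opposite arrivals, and its rate |
| $K_t,\ Q_t$ | lots sniped so far, and lots outstanding |
| $X_t=(q-A_t)^+$ | lots outstanding if one never snipes |
| $\eta,\ \kappa=\eta q/\lambda$ | leakage per sniped lot, and its dimensionless form |
| $V,\ V_\eta$ | optimal cost under a general law, and under the linear law |
| $S$ | cost of the best single-sweep rule |

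## 1. Introduction to the Price of Leakage

A child order can wait at the passive touch or pay the spread. This choice has been studied as a stochastic control problem by Guilbaud and Pham [6], Cartea and Jaimungal [3], and Bulthuis et al. [2], and as a static allocation by Cont and Kukanov [4]. Barzykin et al. [1] recently added the price impact of the passive orders themselves.

Shen [10] couples the two order types differently: every sniped lot lowers the Poisson fill rate of the trader's own limit orders by $\eta$. To obtain a closed form, he squares the spread cost and drops the constraints on positions and trades. His Theorem 1 solves the resulting LQR, and he recommends clipping its output.

There are two ways to improve on the cost of this policy.

- **(A) Better control.** Solve the problem with its constraints and its actual spread cost.
- **(B) Better concealment.** Reduce or remove the leakage.

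We quantify both in the model of Section 2.

1. Better control can gain an unbounded factor over the clipped LQR policy, even with a single sweep (Proposition 1).
2. The best single-sweep rule is a table of $q$ deadlines, computed without any knowledge of the leakage. Beyond it, better control and perfect concealment together gain at most the sharp factor $2.0508\ldots$ (Theorem 1).
3. Under the linear law with $\kappa\le1$, the largest possible gain from concealment is an explicit function of $\kappa$ (Theorem 2).

Resting and then crossing is a standard tactic, analyzed for example by Markov [8]. Moriarty and Rodosthenous [9] use one-shot controls to solve a Brownian finite-fuel problem. Our comparison in Section 4.2 adapts random-threshold rounding, familiar from ski rental [7] and from Goemans's treatment of prize-collecting problems [11, §5.7]. The passage to mean trajectories in Section 5.3 is the usual fluid bound, as in [5]. We know of no earlier constant-factor guarantee for COP with leakage, and of no earlier sharp bound on the price of leakage.

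## 2. Basic Model Settings and Scopes

### 2.1 The Placement Problem

The task is to buy an integer number $q\ge1$ of lots during $[0,T]$. Our running example uses Shen's illustrative numbers: $q=5$, $T=1$ minute, $\lambda=5$ and $\eta=0.5$, so that $\kappa=1/2$.

**Passive fills.** Opposite orders arrive as a Poisson process $A_t$ of rate $\lambda>0$. While our order is open, each arrival either fills one lot or is missed.

**Snipes.** A policy is an adapted, right-continuous, nondecreasing integer process $K_t$ with $K_{0-}=0$. Several lots may be sniped at one instant, and private randomization is allowed. The process $A$ is Poisson with respect to the policy's filtration. The outstanding position $Q_t$ is $q-K_t$ minus the fills up to time $t$. We require $Q_t\ge0$ and $Q_T=0$.

**Leakage.** A *leakage law* is any non-anticipating mechanism that decides which arrivals are missed, provided none is missed before the first snipe. It may be nonlinear, transient or random. Under every law,
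$$
Q_t\ge (X_t-K_t)^+ . \tag{1}
$$

Under the *linear law*, each arrival carries an independent uniform mark on $[0,1]$ and is missed if the mark is below $\eta K_{t-}/\lambda$. The fill rate is then $(\lambda-\eta K_{t-})^+$. The positive part is never needed if $\kappa\le1$.

We let policies observe misses. Under the linear law this costs no generality, because a trader who sees only fills can simulate the misses at their known rate. The rule of Section 4 uses only fills.

**Cost.** Let $\gamma$ be bounded, nonnegative and nondecreasing on $[0,T]$. In units of the full spread, a policy costs
$$
J=\mathrm E\Big[K_T+\int_0^T\gamma(t)Q_t^2\,dt\Big]. \tag{2}
$$
The infimum over policies is $V$, written $V_\eta$ for the linear law. The price of leakage is
$$
R(\kappa)=\sup\big\{V_\eta/V_0:\ (q,\lambda,T,\gamma,\eta)\text{ with }\eta q/\lambda=\kappa\big\}.
$$

### 2.2 Relation to the LQR Model

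Shen acts at times $t_n=n\Delta t$, where $\Delta t=T/N$. With $u_n$ sniped lots and $W_n$ passive fills, his stage cost before squaring is $\gamma_nq_n^2+|u_n|-W_n$. For a completed order, the last two terms sum to $2K_T-q$. Adding $q$ and halving gives (2), with $\gamma_n=2\gamma(t_n)\Delta t$ and the delay sum replaced by an integral. Monotone weights are also his recommendation.

His stated ideal is $u_n\in\{0,1\}$, for which squaring changes nothing. Our $V_\eta$ is the fine-grid limit of this binary problem, with any remainder swept at $T$. Indeed, grid policies are admissible here. Conversely, queue the snipes of any policy and release one per action time. The queue is nonempty for a total time of at most $q\Delta t$, and an arrival falls in that time with probability at most $\lambda q\Delta t$. If none does, the fills are unchanged. Costs are bounded, so the loss is $O(\Delta t)$.

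### 2.3 A Leak-Free Benchmark

Both extremal examples will use the following estimate.

**Lemma 1.** *If $\lambda=q$, $T<1$ and $\gamma=g/q$, then*
$$
V_0\le q\Big[1-T+\int_0^Tg(t)(T-t)^2dt\Big]+1+\sqrt q+\int_0^Tg(t)\,dt .
$$

*Proof.* Snipe $\lceil(1-T)q\rceil$ lots at time $0$ and sweep at $T$. Then $Q_t\le(Tq-A_t)^+$, so $\mathrm EQ_t^2\le q^2(T-t)^2+q$. The final sweep has expected size at most $\mathrm E|Tq-A_T|\le\sqrt q$. ∎

## 3. The Loss of the Clipped LQR Policy

Shen's LQR has stage cost $\gamma_nq_n^2+u_n^2-W_n$, terminal cost $\gamma_Nq_N^2$, and transitions
$$
q_{n+1}=q_n-u_n-W_n,\qquad \lambda_{n+1}=\lambda_n-\eta u_n .
$$
The conditional mean and variance of $W_n$ both equal $m_n=\lambda_{n+1}\Delta t$. His Theorem 1 gives quadratic value functions and affine controls.

Let $p_n$ be the coefficient of $q_n^2$ in the value function, and put $\mu=\lambda\Delta t$ and $\rho=\eta\Delta t$. His recursion gives
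$$
p_N=\gamma_N,\qquad p_{N-1}=\gamma_{N-1}+\frac{\gamma_N}{1+\gamma_N(1-\rho)^2},\qquad 0\le p_n\le\gamma_n+p_{n+1}. \tag{3}
$$
The clipped policy projects $u_n$ onto $[0,q_n]$. We allow it fractional lots, sweep its remainder at $T$, and call its cost $J_{\rm LQR}$.

### 3.1 A Large Terminal Weight

Hard completion is represented in [10] by $\gamma_N\to\infty$. Take $\gamma\equiv0$, $0<\eta T\le1$ and $N\ge2$.

In the Bellman equation, the variance of $W_n$ contributes $p_{n+1}m_n$. Hence the first control is the first coordinate of the minimizer of the deterministic function
$$
\sum_{n<N}\big[u_n^2+(p_{n+1}-1)m_n\big]+\gamma_N\big(q-N\mu-\boldsymbol\ell\cdot\boldsymbol u\big)^2,
$$
where $m_n=\mu-\rho\sum_{i\le n}u_i$ and $\ell_n=1-(N-n)\rho$.

By (3), all $p_n$ with $n<N$ stay bounded as $\gamma_N\to\infty$. Up to a constant, the first sum is therefore $|\boldsymbol u|^2-(\gamma_N\rho\mathbf 1+\boldsymbol v)\cdot\boldsymbol u$, with $\boldsymbol v$ bounded. The component of the minimizer along $\boldsymbol\ell$ stays bounded. Its orthogonal component is half that of $\gamma_N\rho\mathbf 1+\boldsymbol v$. Thus
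$$
u_0=\frac{\gamma_N\rho}{2|\boldsymbol\ell|^2}\sum_{n<N}\ell_n(\ell_n-\ell_0)+O(1)\longrightarrow+\infty,
$$
because $0\le\ell_0<\ell_1<\cdots<\ell_{N-1}$. For large $\gamma_N$, the clipped policy snipes the whole order at time $0$.

### 3.2 A Fine Grid

A moderate terminal weight does not remove the problem. Take $\eta=0$, a constant $\gamma>0$ and any fixed $\gamma_N>0$. Put $\omega=2\gamma\Delta t$.

Write the value function as $p_nq_n^2+2h_nq_n+\text{const}$, with $h_N=0$. The Bellman equation gives $u_n=\beta_nq_n+h_n$, where
$$
\beta_n=\frac{p_{n+1}}{1+p_{n+1}},\qquad p_n=\omega+\beta_n,\qquad h_n=(1-\beta_n)h_{n+1}-\beta_n\mu .
$$
Once $\sqrt\omega\le\gamma_N$, backward induction yields $p_n\ge\sqrt\omega$ and $h_n\ge-\mu$. In particular, $\beta_n\ge\beta:=\sqrt\omega/(1+\sqrt\omega)$.

The clipped trade at $t_n$ leaves at most $(1-\beta)q_n+\mu$ lots. By iteration, it leaves at most $(1-\beta)^{n+1}q+\mu/\beta$. Since $\beta$ has order $\sqrt{\Delta t}$, the position at each fixed time $t>0$ tends to zero as $N\to\infty$. The expected passive volume is thus at most $\lambda t+o(1)$ for every $t>0$, and so $\mathrm EK_T\to q$.

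For comparison, with constant $\gamma\ge0$, never sniping before $T$ costs
$$
J_{\rm wait}\le\gamma q^3/\lambda+\mathrm E(q-A_T)^+ .
$$
This tends to zero as $\lambda\to\infty$. It is at most $\sqrt q$ when $\gamma=0$ and $q=\lambda T$.

> **Proposition 1.**
>
> (a) If $\gamma\equiv0$, $0<\eta T\le1$ and $N\ge2$, then $J_{\rm LQR}=q$ for all sufficiently large $\gamma_N$. If also $q=\lambda T$, so that $\kappa=\eta T$, then $J_{\rm LQR}/J_{\rm wait}\ge\sqrt q$.
>
> (b) If $\eta=0$, $\gamma>0$ is constant and $\gamma_N>0$ is fixed, then $\liminf_{N\to\infty}J_{\rm LQR}\ge q$.
>
> In each of the two families, $J_{\rm LQR}/J_{\rm wait}$ is unbounded.

In the running example, case (a) gives a cost of $5$ spreads, against about $0.88$ for waiting.

## 4. Arbitrary Leakage and the Single Sweep

### 4.1 Backward Solution for the Best Sweep

Waiting until a stopping time $\tau\le T$ and then sweeping costs
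$$
C(\tau)=\mathrm E\Big[X_\tau+\int_0^\tau\gamma(t)X_t^2\,dt\Big]
$$
under every leakage law. To minimize this, set $G_0=f_0=0$ and $d_0=T$. For $j=1,\dots,q$, define
$$
f_j(t)=\gamma(t)j^2-\lambda+\lambda G_{j-1}(t),\qquad
G_j(t)=\int_0^{T-t}e^{-\lambda v}\min\{f_j(t+v),0\}\,dv. \tag{4}
$$
Let $d_j=\inf\{t\in[0,T]:f_j(t)\ge0\}$, with $d_j=T$ if the set is empty. The *deadline rule* sweeps at the first time $t$ with $t\ge d_{X_t}$.

**Lemma 2.** *The deadline rule costs $S=q+G_q(0)\le q$. Moreover, $C(\tau)\ge S$ for every stopping time $\tau\le T$ of any filtration in which $A$ is Poisson.*

*Proof.* By induction, $f_j$ and $G_j$ are nondecreasing, and $G_j\le0$. Hence $f_j<0$ before $d_j$, and $G_j=0$ on $[d_j,T]$.

Each $G_j$ is Lipschitz, with $G_j'=\lambda G_j-\min\{f_j,0\}$ almost everywhere. For $j\ge1$ this gives
$$
G_j'+\lambda(G_{j-1}-G_j-1)+\gamma j^2=f_j^+ .
$$
Dynkin's formula for $X_t+G_{X_t}(t)$ yields
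$$
C(\tau)=q+G_q(0)+\mathrm E\Big[\int_0^\tau f^+_{X_t}(t)\,dt-G_{X_\tau}(\tau)\Big].
$$
Both terms inside the expectation are nonnegative, and both vanish for the deadline rule. ∎

### 4.2 A Lower Bound for Every Policy

The function $3-2a+2\ln a$ increases from $-\infty$ to $1$ on $(0,1)$. Let $a=0.3017\ldots$ be its zero, and put
$$
b=1-a,\qquad R_*=b^{-2}=2.0508\ldots \tag{5}
$$

**Lemma 3.** *Every policy, under every leakage law, has $J\ge S/R_*$.*

*Proof.* Given the policy, set $r_t=(1-K_t/X_t)^+$, with $r_t=0$ when $X_t=0$. This process is adapted, right-continuous and nonincreasing. By (1), $Q_t\ge r_tX_t$, and so $r_T=0$.

At time $0$, draw an independent variable $\zeta$ with density $2z/b^2$ on $[0,b]$. Define
$$
\tau=\inf\{t:r_t\le\zeta\}\le T .
$$
Fix the paths of $A$, $K$ and $Q$, and average over $\zeta$ alone. Since $\{\tau>t\}=\{\zeta<r_t\}$,
$$
\mathrm E_\zeta\big[X_t^2\mathbf 1_{\{\tau>t\}}\big]\le X_t^2r_t^2/b^2\le R_*Q_t^2 .
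$$
Also $r_\tau\le\zeta$, which implies $(1-\zeta)X_\tau\le K_\tau\le K_T$. Therefore
$$
\mathrm E_\zeta X_\tau\le K_T\int_0^b\frac{2z\,dz}{b^2(1-z)}
=K_T\,\frac{-2b-2\ln a}{b^2}=R_*K_T ,
$$
where the last step uses $2\ln a=2a-3$. Taking expectations gives $C(\tau)\le R_*J$, and Lemma 2 gives $S\le C(\tau)$. ∎

### 4.3 An Extremal Order

We choose the urgency so that all sweep times are almost equally costly:
$$
\lambda=q,\qquad T=b,\qquad \gamma(t)=\frac1{q(1-t)^2}. \tag{6}
$$

Without leakage, Lemma 1 gives
$$
\limsup_{q\to\infty}\frac{V_0}q\le a+\int_a^1\Big(1-\frac ax\Big)^2dx
=1+a-a^2+2a\ln a=b^2 .
$$

Now take the linear law with $\eta=\kappa\ge2/a$. For any policy, put
$$
k_t=K_t/q,\qquad \xi_t=|A_t/q-t|,\qquad y_t=\frac{Q_t}{q(1-t)} .
$$
The fill rate is at most $q(1-\kappa k_t)^+$, and every unfilled lot must be sniped. Hence
$$
J/q\ge1+\mathrm E\int_0^T\big[y_t^2-(1-\kappa k_t)^+\big]dt .
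$$
By (1) and $1-t\ge a$, we have $y_t\ge1-(k_t+\xi_t)/a$. It follows that
$$
y_t^2\ge(2y_t-1)^+\ge(1-\kappa k_t)^+-2\xi_t/a .
$$
Since $\mathrm E\xi_t\le q^{-1/2}$, we obtain
$$
q-2\sqrt q/a\le V_\eta\le S\le q .
$$
Together with Lemmas 2 and 3, these estimates prove the first main result.

> **Theorem 1.** In the model of Section 2, for every order and every leakage law,
> $$
> S/R_*\le V\le S .
> $$
> Here $S$ is the cost of the deadline rule (4), which does not depend on the law, and $R_*$ is given by (5). In particular, $V\le R_*V_0$.
>
> The constant is sharp. For the orders (6), $S/V_0\to R_*$ as $q\to\infty$, and
> $$
> R(\kappa)=R_*\qquad\text{for every }\kappa\ge2/a=6.628\ldots
> $$

There is also an additive form, which does not depend on the benchmark price. Since $S\le q$, both $S-V$ and $V-V_0$ are at most $(1-b^2)q$, or about $0.512$ spreads per lot. The orders (6) show that this coefficient is sharp in both bounds.

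## 5. Linear Leakage and Its Exact Price

When leakage is mild, it pays to snipe gradually and accept some misses. We now determine this tradeoff exactly.

### 5.1 The Constant

For $\kappa>0$, define
$$
\theta(\kappa)=\max_{0\le z<\kappa}\left(\sqrt{e^z+c(z)+\tfrac14c(z)^2}-\tfrac12c(z)\right),
\qquad c(z)=\frac{1-(1-z)e^z}{\kappa-z}\ge0. \tag{7}
$$
The expression being maximized is the positive root $y$ of $y^2+c(z)(y-1)=e^z$. It equals $1$ at $z=0$, exceeds $1$ for $z>0$, and tends to $1$ as $z\uparrow\kappa$. The maximum is therefore attained in the interior.

Write $\theta=\theta(\kappa)$ and $\delta=\theta-1>0$. Then $e^z-\delta c(z)\le\theta^2$ for all $z\in[0,\kappa)$, with equality at a maximizer. Substituting $z=\kappa s$ and multiplying by $1-s$ gives
$$
1-s+\int_0^s\kappa e^{\kappa r}(1-s-\delta r)\,dr\le\theta^2(1-s),\qquad 0\le s<1, \tag{8}
$$
with equality at some $s_*\in(0,1)$.

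### 5.2 A Whole-Lot Tracking Policy

The idea is to simulate a leak-free policy and to hold about $\theta$ times its position. This postpones snipes, and with them the leakage.

Let $U$ be an independent uniform variable on $[0,1)$. Set $Y_0=0$ and
$$
Z_j=\big\lfloor\delta(j-\tfrac12)+U\big\rfloor,\qquad Y_j=j+Z_j\qquad(j\ge1).
$$
The integers $Y_j$ are strictly increasing. Each $Z_j$ is supported on two adjacent integers and has mean $\delta(j-\frac12)$. Its variance is at most that mean. Consequently,
$$
\mathrm EY_j^2\le(\theta j-\tfrac\delta2)^2+\delta(j-\tfrac12)
=\theta^2j^2-\delta^2(j-\tfrac14)-\tfrac\delta2\le\theta^2j^2 . \tag{9}
$$

**Lemma 4.** *Let $\kappa>0$. For every leak-free policy of cost $J^*$, there is a policy under the linear law of cost at most $\theta^2J^*$.*

*Proof.* Run the leak-free policy $(K^*,Q^*)$ on the arrivals $A$, independently of the marks and of $U$. In the actual market, accept each fill and snipe as needed to maintain
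$$
Q_t=\min\{X_t,\ Y_{Q_t^*}\}.
$$
This target is a nonincreasing integer process, and it vanishes exactly when $Q^*$ does. While positive, it falls by at least one at each arrival, because both $X$ and $Q^*$ do. The policy is therefore admissible. By (9), $\mathrm EQ_t^2\le\theta^2\,\mathrm E(Q_t^*)^2$, which bounds the delay cost.

It remains to count the snipes. Condition on the paths of $A$ and $K^*$, and write $\mathrm E'$ for the conditional expectation. Put $k=K_T^*$ and $M=q-k$. Exactly the first $M$ arrivals find the order open. If $L_i$ counts the misses among the first $i$ arrivals, then
$$
K_T=k+L_M .
$$

Let $D_i$ be the value of $X-Q$ just before arrival $i\le M$, and put $j=M-i+1$. At that moment $X=k+j$ and $Q^*\ge j$, so $D_i\le(k-Z_j)^+$. The function $(k-\cdot)^+$ is affine between adjacent integers. Hence
$$
\mathrm E'D_i\le\big(k-\delta(j-\tfrac12)\big)^+\le\int_{j-1}^j(k-\delta r)^+dr ,
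$$
where the second step is Jensen's inequality.

The number of lots sniped before arrival $i$ is $D_i+L_{i-1}$. With $\varepsilon=\eta/\lambda=\kappa/q$, independence of the marks gives
$$
\mathrm E'L_i\le(1+\varepsilon)\,\mathrm E'L_{i-1}+\varepsilon\,\mathrm E'D_i .
$$
Iterate, and use $(1+\varepsilon)^{j-1}\le e^{\varepsilon r}$ for $r\ge j-1$. This yields
$$
\mathrm E'K_T\le k+\int_0^M\varepsilon e^{\varepsilon r}(k-\delta r)^+dr=q\,\Psi(k/q),
$$
where
$$
\Psi(x)=x+\int_0^{1-x}\kappa e^{\kappa r}(x-\delta r)^+dr .
$$

We claim that $\Psi(x)\le\theta^2x$ on $[0,1]$. For $x\ge\delta/\theta$, the positive part is redundant, and the claim is (8) with $s=1-x$. For $0<x\le\delta/\theta$, the integrand vanishes beyond $1-x$, so
$$
\Psi(x)/x=1+\int_0^\infty\kappa e^{\kappa r}(1-\delta r/x)^+dr .
$$
This increases with $x$ and is thus bounded by its value at $\delta/\theta$. Finally, $\Psi(0)=0$.

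It follows that $\mathrm EK_T\le\theta^2\,\mathrm EK_T^*$. Adding the delay cost completes the proof. ∎

### 5.3 A Matching Order

Assume now that $\kappa\le1$, and write $s=s_*$. Take $\lambda=q$, $\eta=\kappa$, $T=s$ and $\gamma=g/q$, where
$$
g(t)=\frac{w(t)}{2\theta\,(s-t+1/q)},\qquad w(t)=\kappa e^{\kappa(s-t)} . \tag{10}
$$
The weight $g$ is bounded, and it is nondecreasing once $s+1/q\le1$. Put
$$
B=1-s+\frac1{2\theta}\int_0^s\kappa e^{\kappa r}r\,dr .
$$
Since $\int_0^sg=O(\log q)$, Lemma 1 gives $V_0/q\le B+O(q^{-1/2})$.

For an arbitrary policy under leakage, define
$$
x(t)=\mathrm EQ_t/q,\qquad k(t)=\mathrm EK_t/q,\qquad I(t)=\kappa\int_0^tk(v)\,dv .
$$
Because $\kappa\le1$, the rate $\lambda-\eta K_t$ is nonnegative, even after completion. The expected number of fills by time $t$ is therefore at most $q(t-I(t))$. Hence
$$
k(t)\ge1-t-x(t)+I(t).
$$
Since $I'=\kappa k$ almost everywhere, an integrating factor gives
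$$
I(s)\ge\int_0^sw(t)\big(1-t-x(t)\big)dt .
$$
Completion gives $x(s)=0$, so $k(s)\ge1-s+I(s)$. By Jensen's inequality, the delay cost is at least $q\int_0^sgx^2$. Thus
$$
J/q\ge1-s+\int_0^s\big[w(1-t)-wx+gx^2\big]dt .
$$
Pointwise,
$$
gx^2-wx\ge-\frac{w^2}{4g}=-\frac{\theta w}2\,(s-t+1/q).
$$
Substitute $r=s-t$ and use equality in (8):
$$
\frac Jq\ge1-s+\int_0^s\kappa e^{\kappa r}\Big(1-s-\delta r+\frac{\theta r}2\Big)dr-O(1/q)
=\theta^2B-O(1/q).
$$
The error term does not depend on the policy. Hence $\liminf_{q\to\infty}V_\eta/V_0\ge\theta^2$, which matches Lemma 4.

> **Theorem 2.** In the model of Section 2 with the linear law, the price of leakage is
> $$
> R(\kappa)=\theta(\kappa)^2\qquad\text{for every }0<\kappa\le1,
> $$
> with $\theta$ given by (7). The bound $V_\eta\le\theta(\kappa)^2V_0$ holds for every order size and uses whole lots only. The orders (10) attain it in the limit $q\to\infty$.

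Numerical evaluation of (7) and (5) gives the following values.

| $\kappa$ | $1/4$ | $1/2$ | $3/4$ | $1$ | $\ge6.63$ |
|---|---|---|---|---|---|
| $R(\kappa)$ | 1.182 | 1.341 | 1.495 | 1.649 | 2.051 |

In the running example, leakage therefore raises the optimal cost by at most about $34\%$, whatever the horizon and the nondecreasing delay weight.

## 6. Conclusion and Disclaimers

1. Shen's Theorem 1 concerns the relaxed problem, and Proposition 1 does not contradict it. The proposition evaluates his clipped policy with its running weights taken from the objective. It makes no claim about retuned LQR weights.

2. The deadline rule needs no calibration of $\eta$. Its cost $S$ also certifies the lower bound $S/R_*$ against every policy and every leakage law considered here.

3. For $1<\kappa<2/a$, where the linear law must be truncated, we have proved only $R(\kappa)\le\min\{\theta(\kappa)^2,R_*\}$. The exact value in this range remains open.

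4. The upper bounds hold for all order sizes, whereas the extremal examples use large orders. For a fixed small $q$, the best constants may be lower.

5. As in [10], snipes fill at the far touch and leakage acts only on fill rates. Finite depth and price impact are outside the scope of the results.
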